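# Exact Conditions for the Law of the Iterated Logarithm on Strongly Mixing Functional Fields: Application to Fixed-Bandwidth Local Linear Expectile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the law of the iterated logarithm holds for stationary strongly mixing fields on $\mathbb Z^N$ with values in a separable Hilbert space. Mixing is required only between two sites and a distant set. Let $Q$ bound the quantile function of the norm of one observation, let $\rho$ be the inverse of the mixing rate, and put $R=\rho^NQ$. For rectangles with comparable sides, $\int_0^1QR<\infty$ gives Strassen's almost-sure invariance principle and the law with its exact constant. For rectangles whose sides diverge at arbitrary speeds, and $N\ge2$, the law holds with a constant $\sqrt N$ times larger if $\int_0^1QR(\ln R)^{N-1}/\ln\ln R<\infty$, the logarithms being truncated below at one. For every mixing rate and square-integrable $Q$, each condition is also necessary for its law to hold for all fields obeying these bounds. We deduce the exact almost-sure fluctuations of the spatial local linear expectile estimator at a fixed bandwidth, under polynomial mixing, moment and nondegeneracy assumptions.

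**Keywords:** random field; strong mixing; functional data; law of the iterated logarithm; strong approximation; expectile regression

## 1. Introduction

Nonparametric statistics for spatial data commonly uses a strong mixing condition whose bound grows with the number of sites involved; see Tran [2] and Hallin, Lu and Tran [3]. Laksaci et al. [1] work in this framework and give an upper bound for the almost-complete error of a local linear expectile estimator with a functional regressor. Such bounds lead to two basic questions. What is the exact almost-sure size of a spatial average? How much dependence can be allowed before this size changes?

For independent real variables, the answer depends on the shape of the observation region. When its sides are comparable, a finite variance suffices for the law of the iterated logarithm (LIL) [4]. For arbitrary rectangles, Wichura [5] found a different constant and a necessary and sufficient logarithmic moment condition. For strongly mixing sequences, Rio [6] proved the functional LIL under the quantile condition of Doukhan, Massart and Rio [7]. Hilbert-valued sequences are treated in [8].

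For fields, Dedecker [9] obtained the central limit theorem under the quantile condition. Almost-sure results have required more. Neaderhouser [10] proved an LIL suited to Gibbs fields, and [11] treats $\varphi$-mixing fields. Berkes and Morrow [12] obtained a strong approximation with a rate, assuming more than two moments and polynomial mixing. Ref. [13] assumes exponentially decreasing covariances of Lipschitz functions. For functions of independent innovations, bounded LILs and strong approximations are given in [14,15]. To our knowledge, neither Rio's theorem nor Wichura's theorem has had an exact counterpart for strongly mixing fields.

In this work, we prove both counterparts and their converses. No regularity is imposed on the mixing rate or on the tails.

Several tools are borrowed. Truncated block martingales come from [6,16], and the use of Lindeberg's method for deviation bounds from [17]. Deriving the LIL from summable errors of normal approximation goes back to Heyde [18], and successive coupling to Berkes and Philipp [19]. The main new ingredient is a maximal inequality over rectangles with no logarithmic loss. As in [20], it compares pairs of large increments. Here we show that a large sum can be traced, scale by scale, to a single small cluster of sites.

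Section 2 describes the model and Section 3 lists the conditions. The main results are in Section 4. Section 5 treats expectile regression, and Section 6 concludes. The lemmas and the converse theorem are proved in Appendix A.

## 2. Methodology

### 2.1. The Spatio-Functional Structure

Let $(Z_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary centered field in a separable real Hilbert space $\mathbb H$. For a finite set $A$, write $|A|$ for its cardinality, $\mathfrak F(A)=\sigma(Z_{\mathbf i}:\mathbf i\in A)$ and $S(A)=\sum_{\mathbf i\in A}Z_{\mathbf i}$. Distances between sites are taken in the maximum norm. Put

$$\alpha(A,B)=\sup\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|:E\in\mathfrak F(A),\ E'\in\mathfrak F(B)\}.$$

The dependence assumption of [1] has the form

$$\alpha(A,B)\le C\min(|A|,|B|)\,\psi(\operatorname{Dist}(A,B)).\tag{1}$$

We need it only when $|A|\le2$.

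### 2.2. The Observation Regions

A *box* is a product of integer intervals. For $\mathbf n=(n_1,\dots,n_N)$, let $I_{\mathbf n}=\prod_a[1,n_a]$ and $\hat{\mathbf n}=\prod_an_a$. We consider two designs.

- In the *unrestricted design*, $\min_an_a\to\infty$.
- In the *isotropic design*, used in [1], we also require $n_a\le C_0n_b$ for all $a,b$, with a fixed $C_0\ge1$.

## 3. Hypotheses and Notation

Write $\mathrm Lx=\ln\max(x,e)$ and $\mathrm{LL}x=\mathrm L(\mathrm Lx)$. Let $\psi:\{1,2,\dots\}\to[0,1)$ be nonincreasing and tend to zero. Let $Q:(0,1)\to[0,\infty)$ be nonincreasing, with $0<\int Q^2<\infty$. Integrals without limits are over $(0,1)$. Define

$$\rho(u)=\min\{r\ge1:\psi(r)\le u\},\qquad R(u)=\rho(u)^NQ(u).$$

Our conditions are the following.

**(C1)** $\alpha(A,B)\le\psi(\operatorname{Dist}(A,B))$ for disjoint finite sets with $|A|\le2$.

**(C2)** $\mathbb P(\|Z_{\mathbf 0}\|>Q(u))\le u$ for $0<u<1$.

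**(C3)** $\int QR<\infty$.

**(C4)** $\int QR\,(\mathrm LR)^{N-1}/\mathrm{LL}R<\infty$.

For $N\ge2$, (C4) implies (C3). Three cases illustrate these conditions.

- For bounded fields, they read $\sum_r r^{N-1}\psi(r)<\infty$ and $\sum_r(r\,\mathrm Lr)^{N-1}\psi(r)/\mathrm{LL}r<\infty$.
- If $\mathbb E\|Z_{\mathbf 0}\|^q<\infty$ with $q>2$ and $\psi(r)=O(r^{-\theta})$, both hold with $Q(u)=Cu^{-1/q}$ when $\theta>Nq/(q-2)$.
- For independent fields, $\rho=1$, and (C4) is Wichura's condition.

We use the covariance inequality of [21, Lemma 2]. There is a universal constant $c_0$ such that square-integrable Hilbert-valued variables $U,V$ satisfy

$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le c_0\int_0^{\alpha}Q_UQ_V.\tag{2}$$

Here $\alpha$ is their strong mixing coefficient, and $Q_U,Q_V$ are the upper-tail quantile functions of their norms. Under (C1)–(C3), summing (2) over sites gives

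$$\mathbb E\|S(A)\|^2\le v|A|,\qquad v:=2^Nc_0\int QR.$$

It also shows that the absolutely convergent series

$$\langle\Gamma e,e'\rangle=\sum_{\mathbf i}\mathbb E\langle Z_{\mathbf 0},e\rangle\langle Z_{\mathbf i},e'\rangle$$

defines a nonnegative symmetric operator of trace at most $v$. Put $\sigma=\|\Gamma\|^{1/2}$. A *Gaussian field* will mean independent $\mathcal N(0,\Gamma)$ variables $G_{\mathbf i}$, and we write $W(A)=\sum_{\mathbf i\in A}G_{\mathbf i}$.

The positive constants $\kappa,K,K_1$ depend only on $N$. Constants $C$ may also depend on $\psi$, $Q$ and fixed accuracy parameters.

## 4. Main Results

**Theorem 1.** *Assume (C1)–(C3). On an extension of the probability space, there is a Gaussian field such that*

$$\max_{\text{boxes }\Delta\subset[1,l]^N}\|S(\Delta)-W(\Delta)\|=o\big(\sqrt{l^N\,\mathrm{LL}l}\big)\quad a.s.$$

*In the isotropic design,*

$$\limsup\frac{\|S(I_{\mathbf n})\|}{\sqrt{2\hat{\mathbf n}\,\mathrm{LL}\hat{\mathbf n}}}=\sigma\quad a.s.$$

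**Theorem 2.** *Let $N\ge2$ and assume (C1), (C2) and (C4). Then $\sup_{\mathbf n}\|S(I_{\mathbf n})\|/\sqrt{\hat{\mathbf n}\,\mathrm{LL}\hat{\mathbf n}}<\infty$ a.s. In the unrestricted design,*

$$\limsup\frac{\|S(I_{\mathbf n})\|}{\sqrt{2N\hat{\mathbf n}\,\mathrm{LL}\hat{\mathbf n}}}=\sigma\quad a.s.$$

*For each $\beta\in(1/2,1)$, there is a Gaussian field on an extension of the space such that $\|S(I_{\mathbf n})-W(I_{\mathbf n})\|=o(\sqrt{\hat{\mathbf n}\,\mathrm{LL}\hat{\mathbf n}})$ a.s. as $\hat{\mathbf n}\to\infty$ with $\min_an_a\ge\hat{\mathbf n}^{\beta/N}$.*

**Theorem 3.** *For every $\psi$ and $Q$ as in Section 3, there is a real stationary centered field that satisfies (C2) and (1) with $C=1/2$, hence also (C1), and has the following properties.*

*(i) If (C3) fails, then $\limsup|S(I_{\mathbf n})|/\sqrt{\hat{\mathbf n}\,\mathrm{LL}\hat{\mathbf n}}=\infty$ a.s. along cubes.*

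*(ii) If $N\ge2$ and (C4) fails, the same upper limit is infinite a.s. in the unrestricted design.*

Theorems 1 and 2 follow from three lemmas. Set $\nu=1$ under the assumptions of Theorem 1 and $\nu=N$ under those of Theorem 2. The lemmas hold in either case. Call a nonnegative sequence $(p_k)$ *negligible* if $\sum_kk^{\nu-1}p_k<\infty$. Define

$$x_k=\sqrt{2^k\,\mathrm Lk},\qquad\varepsilon(y)=y^{-1/2}+\int QR\,\min(R/y,\,y/R)^{1/2}.$$

Note that $\varepsilon(y')\le\max(y/y',y'/y)^{1/2}\varepsilon(y)$. Moreover,

$$e_k:=\varepsilon(x_k)/\mathrm Lk+(1+k)^{-N-1}\quad\text{is negligible.}\tag{3}$$

Indeed, the first index $k_*$ with $x_{k_*}\ge R$ satisfies $1+k_*\asymp\mathrm LR$, and $\min(R/x_k,x_k/R)^{1/2}\le C2^{-|k-k_*|/4}$. The sum of this bound against $k^{\nu-1}/\mathrm Lk$ is at most $C(\mathrm LR)^{\nu-1}/\mathrm{LL}R$.

**Lemma 1.** *For every finite set $B$ and every $y>0$,*

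$$\mathbb P(\|S(B)\|>y)\le C\frac{|B|}{y^2}\Big[\exp\Big(-\frac{\kappa y^2}{v|B|}\Big)+\varepsilon(y)\Big].$$

A box is *dyadic* if its side lengths are powers of two. Put $M(A)=\max_\Delta\|S(A\cap\Delta)\|$, the maximum being over all boxes.

**Lemma 2.** *Fix $\eta>0$. If $A$ lies in a dyadic box of cardinality $n=2^k$ and $Kv\sqrt{|A|/n}\le\eta^2$, then*

$$\mathbb P(M(A)>\eta x_k)\le Ce_k.$$

For a box $T$, put $E_T=\max_{\Delta\subset T}\|S(\Delta)-W(\Delta)\|$.

**Lemma 3.** *Fix $\eta>0$ and $\beta\in(1/2,1)$. There are an integer $m_0$ and a negligible sequence $(p_k)$ with the following property. Let $T$ be a dyadic box of cardinality $2^k$ with all sides at least $m_0$, and let $B'$ be a finite set disjoint from $T$. From $(Z_{\mathbf i})_{\mathbf i\in T\cup B'}$ and an independent uniform variable, one can construct a Gaussian field on $T$ with*

$$\mathbb P(E_T>\eta x_k)\le p_k.$$

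*If all sides of $T$ are at least $2^{\beta k/N}$, this Gaussian field can be taken independent of $\mathfrak F(B')$.*

**Proof of Theorems 1 and 2.**

*Construction.* Partition the positive orthant into dyadic boxes. For $\nu=1$, use $\{1\}^N$ and the $2^N-1$ cubes forming each shell $[1,2^j]^N\setminus[1,2^{j-1}]^N$. For $\nu=N$, use

$$T_{\mathbf k}=\prod_a(2^{k_a-1},2^{k_a}],\qquad k_a\ge0.$$

In both cases, $O((1+k)^{\nu-1})$ boxes have cardinality $2^k$. For such a box, write $x_T=x_k$.

Fix $1/2<\beta'<\beta<1$, and call $T$ *thick* if all its sides are at least $|T|^{\beta'/N}$. Enumerate the boxes. On each thick box, apply Lemma 3 with $\beta'$, a fresh uniform variable, and $B'$ equal to the union of the preceding boxes. Use $\eta=1/j$ when $k^{(j)}\le k<k^{(j+1)}$. Choose the increasing sequence $k^{(j)}$ so that the lemma applies and the corresponding tail $\sum_{k\ge k^{(j)}}k^{\nu-1}p_k$ is at most $2^{-j}$. On all remaining boxes, take Gaussian variables independent of everything else.

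The variables constructed on a box are independent of $\mathfrak F(B')$ and the earlier uniform variables jointly. They are therefore independent of the earlier Gaussian variables. We obtain a Gaussian field on the orthant, and the Borel–Cantelli lemma gives $E_T/x_T\to0$ a.s. along thick boxes.

*Approximation.* For $\nu=1$, all boxes are thick. Summation over the shells proves the first assertion of Theorem 1.

For $\nu=N$, apply Lemma 2 with a large $\eta$ to $Z$ and to $G$. The latter satisfies our conditions with $\psi=0$ and its own $Q$. Thus $M(T)/x_T$ and $E_T/x_T$ are a.s. bounded over the partition. If $\mathbf n\in T_{\mathbf k}$, then

$$\frac{\|S(I_{\mathbf n})-W(I_{\mathbf n})\|}{\sqrt{\hat{\mathbf n}\,\mathrm{LL}\hat{\mathbf n}}}\le C\sum_{\mathbf 0\le\mathbf j\le\mathbf k}2^{-|\mathbf j|/2}\,\frac{E_{T_{\mathbf k-\mathbf j}}}{x_{T_{\mathbf k-\mathbf j}}},\qquad|\mathbf j|=\sum_aj_a.$$

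In the region stated in Theorem 2, $T_{\mathbf k-\mathbf j}$ is eventually thick for each fixed $\mathbf j$. Dominated convergence gives the approximation. The same sum with $M(T)$ in place of $E_T$ gives the finite supremum.

*Upper bound in the LIL.* Let $k=|\mathbf k|$. Lévy's inequality, applied in each direction, gives

$$\mathbb P\big(\max_{\mathbf n\le\mathbf m}\|W(I_{\mathbf n})\|>s\big)\le2^N\mathbb P(\|W(I_{\mathbf m})\|>s)\le C\exp\Big(-\frac{s^2}{2\hat{\mathbf m}(\sigma+\eta/2)^2}\Big).$$

Cover $T_{\mathbf k}$ by boundedly many boxes on which $\hat{\mathbf n}$ varies by a factor close to one. It follows that

$$\mathbb P\big(\exists\,\mathbf n\in T_{\mathbf k}:\|W(I_{\mathbf n})\|>(\sigma+\eta)\sqrt{2\nu\hat{\mathbf n}\,\mathrm Lk}\big)\le Ck^{-\nu-\delta}$$

for some $\delta>0$. Apply Lemma 3 to $\prod_a[1,2^{k_a}]$ with $B'=\varnothing$. Once all sides are at least $m_0$, the bound transfers to $S$, with $\eta x_k$ added to the threshold and $p_k$ added to the probability. The design meets $O(k^{\nu-1})$ boxes with $|\mathbf k|=k$, and $\mathrm Lk\sim\mathrm{LL}\hat{\mathbf n}$. The Borel–Cantelli lemma and $\eta\to0$ give the upper bound.

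*Lower bound.* Suppose $\sigma>0$, and let $e$ be a unit eigenvector of $\Gamma$ for $\sigma^2$. Consider those $\mathbf k$ whose coordinates are positive multiples of a large integer $J$. Require them to be equal if $\nu=1$, and all at least $\beta k/N$ if $\nu=N$. The boxes $B_{\mathbf k}=\prod_a(2^{k_a-J},2^{k_a}]$ are disjoint. The independent events

$$\langle W(B_{\mathbf k}),e\rangle>(1-\eta)\sigma\sqrt{2\nu|B_{\mathbf k}|\,\mathrm Lk}$$

have probability at least $k^{-\nu}$ for large $k$, so infinitely many occur. The rest of $\prod_a[1,2^{k_a}]$ has relative size at most $N2^{-J}$. For large $J$, Lemma 2 bounds its Gaussian sum by $\eta x_k$ eventually. The approximation already proved transfers the lower bound to $S$. Let $J\to\infty$ and then $\eta\to0$. □

## 5. Application to Expectile Regression

Let $(\mathcal X_{\mathbf i},\mathcal Y_{\mathbf i})$ be a stationary field, with $\mathcal X_{\mathbf i}$ in a semi-metric space $(\mathcal F,Dis)$ and $\mathcal Y_{\mathbf i}$ real. Fix $x\in\mathcal F$, a level $p\in(0,1)$ and a bandwidth $\lambda>0$. Take a bounded nonnegative kernel $\mathcal E$ supported in $[-1,1]$, and a locating function with $|\mathrm{loc}(\cdot,x)|\le Dis(\cdot,x)$. Put

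$$\mathcal E_{\mathbf i}=\mathcal E(Dis(x,\mathcal X_{\mathbf i})/\lambda),\qquad w_{\mathbf i}=(1,\mathrm{loc}(\mathcal X_{\mathbf i},x)/\lambda)^\top,\qquad\omega(s)=|p-\mathbb 1_{\{s\le0\}}|.$$

The estimator of [1] is the first coordinate of the minimizer $\hat b$ of

$$\sum_{\mathbf i\in I_{\mathbf n}}\mathcal E_{\mathbf i}\,\omega(\mathcal Y_{\mathbf i}-b^\top w_{\mathbf i})(\mathcal Y_{\mathbf i}-b^\top w_{\mathbf i})^2.$$

Let $b^*$ minimize the expected criterion, and define

$$r_{\mathbf i}=\mathcal Y_{\mathbf i}-b^{*\top}w_{\mathbf i},\qquad Z_{\mathbf i}=\mathcal E_{\mathbf i}\,\omega(r_{\mathbf i})r_{\mathbf i}w_{\mathbf i},\qquad\mathbf J=\mathbb E[\mathcal E_{\mathbf 0}\,\omega(r_{\mathbf 0})w_{\mathbf 0}w_{\mathbf 0}^\top].$$

The field $Z$ is centered. Let $\Gamma$ be its long-run covariance.

**Corollary 1.** *Suppose that the data satisfy (1) with $\psi(r)=O(r^{-\theta})$, that $\mathbb E|\mathcal Y_{\mathbf 0}|^q<\infty$ with $q>2$, and that $\theta>Nq/(q-2)$. Suppose also that $\mathbb E[\mathcal E_{\mathbf 0}w_{\mathbf 0}w_{\mathbf 0}^\top]$ is positive definite and $\mathbb P(\mathcal E_{\mathbf 0}>0,\ r_{\mathbf 0}=0)=0$. Then, for fixed $\lambda$,*

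$$\limsup\sqrt{\frac{\hat{\mathbf n}}{2\nu\,\mathrm{LL}\hat{\mathbf n}}}\;|\hat b_1-b_1^*|=\big(\mathbf J^{-1}\Gamma\mathbf J^{-1}\big)_{11}^{1/2}\quad a.s.,$$

*with $\nu=1$ in the isotropic design and $\nu=N$ in the unrestricted design.*

**Proof.** Theorems 1 and 2 apply to $Z$ and to centered bounded functions of one observation. In particular, their averages tend to zero a.s. The normal equations give

$$\hat{\mathbf n}^{-1}S(I_{\mathbf n})=\hat{\mathbf J}(\hat b-b^*),\qquad\hat{\mathbf J}=\hat{\mathbf n}^{-1}\sum_{\mathbf i\in I_{\mathbf n}}\mathcal E_{\mathbf i}g_{\mathbf i}w_{\mathbf i}w_{\mathbf i}^\top,$$

where $g_{\mathbf i}\in[\min(p,1-p),1]$ is a difference quotient of $s\mapsto\omega(s)s$. Hence $\hat{\mathbf J}^{-1}$ is eventually bounded, and $\hat b\to b^*$.

On $\{\mathcal E_{\mathbf i}>0\}$, we have $g_{\mathbf i}=\omega(r_{\mathbf i})$ unless $|r_{\mathbf i}|\le\sqrt2\|\hat b-b^*\|$. Averaging $\mathcal E_{\mathbf i}\mathbb 1_{\{|r_{\mathbf i}|\le\delta\}}$ and letting $\delta\to0$ shows that $\hat{\mathbf J}\to\mathbf J$. Therefore

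$$\hat b-b^*=\hat{\mathbf n}^{-1}\mathbf J^{-1}S(I_{\mathbf n})+o\big(\sqrt{\mathrm{LL}\hat{\mathbf n}/\hat{\mathbf n}}\big)\quad a.s.$$

Apply the LIL to the first coordinate of $\mathbf J^{-1}Z_{\mathbf i}$. □

## 6. Concluding Remarks

One quantity governs the almost-sure behavior of these fields. The function $R=\rho^NQ$ is the total mass of a cluster of side $\rho$ and height $Q$. Condition (C3) says that such clusters contribute a finite variance. Condition (C4) says that only finitely many of them are large enough to dominate a rectangle containing them.

Three questions are not settled here. The Gaussian approximation in Theorem 2 excludes very thin rectangles, although the LIL includes them. Corollary 1 concerns the stochastic error at a fixed bandwidth, so it complements the shrinking-bandwidth bound of [1] and does not contain it. Finally, our proofs do not cover the alternative mixing factor in Remark 1 of [1], which is a power of $|A|+|B|+1$.

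## Appendix A

**Truncation.** Set $Q(0)=\infty$ and

$$a(r)=\int_0^{\psi(r)}Q,\qquad H(\tau)=\int Q\,\mathbb 1_{\{R>\tau\}}.$$

For $\tau>0$, let $\ell=\ell(\tau)$ be the least integer $r\ge1$ with $r^NQ(\psi(r))\ge\tau$. It is nondecreasing in $\tau$, and $\ell^N\le C\tau$ for $\tau\ge1$. Put

$$h=h(\tau)=2^N\tau/\ell^N,\qquad Z_{\mathbf i}^h=Z_{\mathbf i}\mathbb 1_{\{\|Z_{\mathbf i}\|\le h\}}-\mathbb EZ_{\mathbf i}\mathbb 1_{\{\|Z_{\mathbf i}\|\le h\}}.$$

For $r\ge\ell$ and $s\ge1$,

$$\mathbb E\|Z_{\mathbf i}-Z_{\mathbf i}^h\|\le2H(\tau),\qquad a(r)\le H((r/\ell)^N\tau),\qquad H(s\tau)\le s^{-1/2}\varepsilon(\tau)/\tau.\tag{A1}$$

For the first bound, it suffices to check that $Q(u)>h$ implies $R(u)>\tau$. This is clear if $\ell=1$. Otherwise, minimality gives $Q(\psi(\ell-1))<h$, so $u<\psi(\ell-1)$ and $\rho(u)\ge\ell$. This argument also shows that $Z_{\mathbf 0}^h\to Z_{\mathbf 0}$ in $L^2$ as $\tau\to\infty$. For the second bound, $u<\psi(r)$ implies $\rho(u)>r$ and $Q(u)\ge\tau/\ell^N$. The third follows from the definition of $\varepsilon$.

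**Proof of Lemma 1.** For later use, Steps 1–3 allow $Z_{\mathbf i}$ and $Z_{\mathbf i}^h$ to be replaced by $\Lambda_{\mathbf i}Z_{\mathbf i}$ and $\Lambda_{\mathbf i}Z_{\mathbf i}^h$. Here the $\Lambda_{\mathbf i}$ are deterministic linear maps of norm at most one into a Hilbert space. The estimates are unchanged.

*Step 1: one block.* Let $U=\sum_{\mathbf i\in b}Z_{\mathbf i}^h$, and let $\mathcal G$ be generated by finitely many sites at distance at least $r$ from $b$. Let $q(U)$ denote either $\|U\|^2$ or the Hilbert–Schmidt operator $U\otimes U$. Then

$$\begin{gathered}\mathbb E\|U\|^2\le v|b|,\qquad\mathbb E\|\mathbb E(U|\mathcal G)\|\le c_0|b|a(r),\\ \mathbb E\|\mathbb E(q(U)|\mathcal G)-\mathbb Eq(U)\|\le3c_0|b|^2h\,a(r).\end{gathered}\tag{A2}$$

The first bound follows by summing (2). For the others, apply (2) against the unit vector in the direction of the centered conditional expectation. In the expansion of $q(U)$, each pair of sites gives three nonconstant terms. Each depends on at most two sites and has quantile function at most $hQ$.

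*Step 2: martingales.* Let $B'$ be at distance at least $r\ge\ell$ from $B$. Tile $\mathbb Z^N$ by cubes of side $\ell$, and give them $2^N$ colors according to the parities of their indices.

For one color, let $b_1,b_2,\dots$ be the intersections of the cubes with $B$, and let $U_j$ be their truncated sums. Put

$$\mathcal G_j=\mathfrak F(B'\cup b_1\cup\dots\cup b_j),\qquad d_j=U_j-\mathbb E(U_j|\mathcal G_{j-1}).$$

By (A1) and (A2), $S(B)$ differs from the sum of the $2^N$ martingales $\sum_jd_j$ by at most $C|B|H(\tau)$ in $L^1$. For $E\in\mathfrak F(B')$,

$$\mathbb E\Big[\mathbb 1_E\Big\|\sum_jd_j\Big\|^2\Big]\le\sum_j\mathbb E[\mathbb 1_E\|U_j\|^2]\le v|B|\mathbb P(E)+C|B|\tau a(r).$$

Consequently,

$$\mathbb P(\{\|S(B)\|>y\}\cap E)\le C\frac{|B|}{y^2}\big[\mathbb P(E)+\tau a(r)+yH(\tau)\big].\tag{A3}$$

We next use Hoffmann-Jørgensen's stopping argument. We have $\|d_j\|\le s:=2^{N+2}\tau$. Let $\pi(t)$ be the probability that the norm of the martingale ever exceeds $t$. At the first such time, the norm is at most $t+s$. Doob's inequality for the subsequent increments and (A2) give

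$$\pi(t+2s)\le s^{-2}\big[v|B|\pi(t)+C|B|\tau H(\tau)\big].$$

Use this twice, starting from $\pi(0)\le1$, with $s=2^{-N-3}y$. We obtain

$$\mathbb P(\|S(B)\|>y)\le C(|B|/y^2)^2+C|B|H(2^{-2N-5}y)/y,\tag{A4}$$

the case $v|B|>s^2$ being trivial.

*Step 3: Gaussian comparison.* Take $\tau=y\ge1$. Let $b_1,\dots,b_J$ be any sets of cardinality at most $C\ell^N$, at distance at least $\ell$ from one another and from $B'$. Define $U_j$ and $\mathcal G_j$ as above. Let $U_j'$ be centered Gaussian variables with the same covariances, independent of one another and of the field.

Consider $C^3$ functions $f$ whose derivatives of order $i=1,2,3$ are bounded by $Cy^{-i}$. Require also that $f''$ be the sum of a multiple of the identity and a Hilbert–Schmidt operator, with coefficient and Hilbert–Schmidt norm at most $Cy^{-2}$. We claim that one nonnegative variable $\Theta$ satisfies, for each such $f$,

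$$\Big|\mathbb E\Big(f\Big(\sum_jU_j\Big)\Big|\mathfrak F(B')\Big)-\mathbb Ef\Big(\sum_jU_j'\Big)\Big|\le\Theta,\qquad\mathbb E\Theta\le C\frac{\varepsilon(y)}{y^2}\sum_j|b_j|.\tag{A5}$$

Replace the $U_j$ by the $U_j'$ one at a time. At step $j$, expand $x\mapsto\mathbb Ef(x+\sum_{i>j}U_i')$ to second order at $\sum_{i<j}U_i$, and condition on $\mathcal G_{j-1}$. The resulting bounds do not depend on $f$. By (A2), the terms of orders one and two contribute at most $C|b_j|H(y)/y$ to $\mathbb E\Theta$. The remainder contributes at most $Cy^{-3}(\mathbb E\|U_j\|^3+|b_j|^{3/2})$.

Since $\|U_j\|\le Cy$, (A1) and (A4) give

$$\begin{aligned}\mathbb E\|U_j\|^3&\le\mathbb E\min(\|S(b_j)\|,Cy)^3+Cy^2|b_j|H(y)\\&\le C|b_j|^{3/2}+C|b_j|\int Q\min(R,y)^2.\end{aligned}$$

Both terms are at most $C|b_j|y\,\varepsilon(y)$, because $|b_j|\le Cy$ and $\min(R,y)^2=yR\min(R/y,y/R)$. This proves (A5).

*Step 4: conclusion.* For $y<1$, use Chebyshev's inequality. For $y\ge1$, the truncation error exceeds $y/2$ with probability at most $4|B|H(y)/y$. Apply (A5) to each color, with a smooth radial function $0\le f\le1$ that vanishes for $\|x\|\le2^{-N-2}y$ and equals one for $\|x\|\ge2^{-N-1}y$. A centered Gaussian vector $U'$ with $\mathbb E\|U'\|^2\le v|B|$ satisfies $\mathbb P(\|U'\|>s)\le2e^{-s^2/(4v|B|)}$. The inequality $e^{-2z}\le z^{-1}e^{-z}$ gives the stated form. □

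**Proof of Lemma 2.** By translation, assume that the dyadic box $T$ is aligned with the dyadic grids. Cut each side of $T$ into $2^D$ equal intervals, or into single points if it is shorter than $2^D$. A *$D$-box* is a box whose sides are unions of these intervals. Let $M_D$ be the maximum $M$ restricted to $D$-boxes, so that $M_k=M$.

We first prove that, for $B\subset T$, $t>0$ and $z=v\sqrt{n|B|}/t^2$,

$$\mathbb P(M_D(B)>K_1t)\le C\frac{|B|}{t^2}\Big[\varepsilon(t)+(1+D)^{11N}z\big(e^{-\kappa/z}+\varepsilon(t)\big)\Big],\tag{A6}$$

with a possibly smaller $\kappa$.

*Step 1: scales.* Let $j_0$ be the least integer with $2^{j_0}\ge\ell(t)$, and let $2^{j_1}$ be the longest side of $T$. For $j_0\le j<j_1$, write

$$m=j-j_0,\quad m'=j_1-j,\quad y_j=\frac{t}{(1+\min(m,m'))^2},\quad\lambda_j=\min(D,(N+1)m).$$

Then $\sum_jy_j\le4t$. For $m\ge0$, put $t_m=2^{m/3}t$ and $h_m=h(t_m)$. The definitions and (A1) give

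$$\ell(t_m)\le2^j,\qquad h_m\le2^{m/3}h_0,\qquad t_ma(2^j)+tH(t_m)\le2^{1-m/6}\varepsilon(t).\tag{A7}$$

Let $F$ be the event that $\sum_{\mathbf i\in B}\|Z_{\mathbf i}-Z_{\mathbf i}^{h_m}\|>t(1+m)^{-2}$ for some $m\ge0$. By (A1), $\mathbb P(F)\le C|B|\varepsilon(t)/t^2$.

A *$j$-cell* is the intersection of $T$ with a cube of the dyadic grid of side $2^j$. Its sub-boxes of depth $\mathbf d$ are obtained by bisecting its $a$th side $d_a$ times, when possible. Call a $j$-cell *bad* if one of its sub-boxes $b$, of depth $\mathbf d\in[0,\lambda_j]^N$, satisfies

$$\|S(B\cap b)\|>y_{j,\mathbf d}:=y_j\prod_a(1+d_a)^{-2}.$$

Outside $F$, a cell $c$ that is not bad satisfies $M_D(B\cap c)\le C_Ny_j$, where $C_N$ depends only on $N$. To see this, use the Rademacher–Menshov decomposition. Each side of $\Delta\cap c$, for a $D$-box $\Delta$, is a disjoint union of dyadic intervals of depth at most $D$, with at most two of each depth. The products with all depths at most $\lambda_j$ contribute at most $4^Ny_j$. Sites remain only if $\lambda_j=(N+1)m$, and then there are at most $2N2^{jN-\lambda_j}$ of them. They contribute at most

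$$4Nh_m2^{jN-\lambda_j}+t(1+m)^{-2}\le C_Nt(1+m)^{-2}\le C_Ny_j.$$

*Step 2: localization.* A *$j$-window* is a cube made of $2^N$ dyadic cubes of side $2^j$. Two $j$-cells form a *separated pair* if they lie in a common $(j+1)$-window and their indices differ by at least two in some coordinate. Their distance is then at least $2^j$.

Suppose that $F$ does not occur and that no separated pair consists of two bad cells. The bad $j$-cells of any $(j+1)$-window $V$ then lie in a single $j$-window $V'\subset V$. Hence

$$M_D(B\cap V)\le M_D(B\cap V')+4^NC_Ny_j.$$

Start with a $j_1$-window containing $T$ and descend to $j_0$. A $j_0$-window has at most $(4\ell(t))^N$ sites, so its maximum is at most $2\cdot8^Nt+t$. If $j_1\le j_0$, this last bound applies directly. In both cases, $M_D(B)\le K_1t$.

*Step 3: separated pairs.* Let $c,c'$ be a separated pair. Apply (A3) to the sub-boxes of $c$, with $\tau=t_m$, $r=2^j$ and $E=\{c'\text{ is bad}\}$. By (A7),

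$$\mathbb P(c,c'\text{ are bad})\le C(1+\lambda_j)^{5N}\frac{|B\cap c|}{y_j^2}\big[\mathbb P(c'\text{ is bad})+2^{-m/6}\varepsilon(t)\big].\tag{A8}$$

A sub-box $b$ of $c'$ of depth $\mathbf d$ satisfies

$$|B\cap b|\le\min(|B|,n2^{-m'-|\mathbf d|})\le\sqrt{n|B|}\,2^{-(m'+|\mathbf d|)/2}.$$

Thus $y_{j,\mathbf d}^2/(v|B\cap b|)\ge1/(C_Nz)$. Also, $\varepsilon(y_{j,\mathbf d})\le(1+m')\prod_a(1+d_a)\,\varepsilon(t)$. Lemma 1 now gives

$$\mathbb P(c'\text{ is bad})\le C(1+D)^{6N}(1+m')^52^{-m'/2}\,z\big(e^{-\kappa/z}+\varepsilon(t)\big).$$

Each cell belongs to at most $7^N$ separated pairs, and $\sum_c|B\cap c|=|B|$ at each scale. Sum (A8) over pairs and scales. In its first term, use $\lambda_j\le D$ and $y_j\ge t(1+m')^{-2}$. In its second term, use $\lambda_j\le(N+1)m$ and $y_j\ge t(1+m)^{-2}$. Both series converge, which proves (A6).

*Step 4: removal of the logarithms.* We may assume that $k$ is large. Put

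$$D_0=k,\qquad D_{i+1}=\lceil22N\log_2(1+D_i)\rceil\quad(i=0,1).$$

A *$D$-slab* is obtained from $T$ by replacing one side longer than $2^D$ by one of its $2^D$ pieces. A $D_i$-box is the disjoint union of a possibly empty $D_{i+1}$-box and at most $2N$ other $D_i$-boxes, each inside a $D_{i+1}$-slab. Therefore

$$M(A)\le M_{D_2}(A)+2N\sum_{i=0}^1\ \max_{D_{i+1}\text{-slabs }\Pi}M_{D_i}(A\cap\Pi).$$

Apply (A6) to each of these variables with $t=\eta x_k/((4N+1)K_1)$. Then $n/t^2\le C/\mathrm Lk$ and $\varepsilon(t)\le C\varepsilon(x_k)$.

For every $B\subset A$, the hypothesis gives $z\le(4N+1)^2K_1^2/(K\,\mathrm Lk)$. Choose $K$ so that $e^{-\kappa/z}\le k^{-N-1}$. The factor $(1+D)^{11N}z$ is bounded in each application:

- for a $D_{i+1}$-slab, $z\le C2^{-D_{i+1}/2}\le C(1+D_i)^{-11N}$;
- for $A$ itself, $z\le C/\mathrm Lk$ and $D_2=O(\mathrm{LL}k)$.

The slabs of each level have total cardinality at most $Nn$. Summing the probabilities gives $Ce_k$. □

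**Proof of Lemma 3.** We may assume that $k$ is large, since finitely many $p_k$ can be set equal to one. Call a variable indexed by $T$ *$\eta$-small* if its probability of exceeding $\eta x_k$ is bounded by a negligible sequence, uniformly in $T$ and $B'$. It suffices to make $E_T$ $C_N\eta$-small. Put $n=|T|$.

*Step 1: finite-dimensional reduction.* Let $P$ run through finite-rank orthogonal projections increasing to the identity. Equip $(I-P)Z$ and $(I-P)G$ with their own quantile functions. Their constants $v$ tend to zero by dominated convergence. By Lemma 2, we can fix $P$ so that their maxima over the boxes in $T$ are $\eta$-small.

Next, cut each side of $T$ into $m$ equal parts, where $m$ is a power of two and $m_0\ge m$. This gives $m^N$ cells $c$. For large $m$, Lemma 2 shows that the maxima of $PZ$ and $PG$ on each of the $mN$ slabs are $\eta$-small. A box is a union of cells and of at most $2N$ boxes lying in slabs. It remains to make the vector

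$$\big(PS(c)-PW(c)\big)_c$$

$C_N\eta'$-small in Euclidean norm, where $\eta'=\eta/m^N$.

*Step 2: blocks.* Take $\tau=y=x_k$ and a large integer $\mu$. Call a direction *long* if the cells have side at least $2\mu\ell$ in it. In a long direction, cut each cell side into intervals of length between $\mu\ell$ and $2\mu\ell$, and delete $\ell$ points at both ends of each interval. In any other direction, keep the whole side of $T$.

The products of these intervals are the blocks. They have cardinality at most $(2\mu m\ell)^N$ and mutual distance at least $\ell$. If the sides of $T$ are at least $2^{\beta k/N}$, all directions are long, since $\ell^N\le Cx_k$ and $\beta>1/2$. The blocks are then at distance at least $\ell$ from $B'$. Otherwise, replace $B'$ by the empty set.

The deleted sites have relative size at most $2N/\mu$. For large $\mu$, their contribution to $(PS(c))_c$ is $\eta'$-small by Lemma 2. So is the truncation error, by (A1), Markov's inequality and (3).

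Let $\mathbf U$ be the remaining vector, and let $\Sigma$ be the sum of the covariances of its block contributions. Let $\Sigma_0$ be the covariance of $(PW(c))_c$, which is block diagonal with entries $|c|P\Gamma P$. The $(c,c')$ entry contributed to $\Sigma$ by a block $b$ is

$$\sum_{\mathbf i}\big|(b\cap c)\cap((b\cap c')-\mathbf i)\big|\ \mathbb E[PZ_{\mathbf 0}^h\otimes PZ_{\mathbf i}^h].$$

Every nonempty $b\cap c$ is a box with sides at least $\min(\mu-2,m_0/m)$. By (2), the expectations have a summable bound that does not depend on $h$. Dominated convergence shows that $\|\Sigma-\Sigma_0\|/n\to0$, uniformly in $T$, as $\mu,m_0,k\to\infty$.

Thus, for any $\delta>0$, we can arrange that $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|\le\delta\sqrt n$. For small $\delta$, the norm of $(\Sigma^{1/2}-\Sigma_0^{1/2})\xi$ is $\eta'$-small whenever $\xi$ is standard Gaussian.

*Step 3: coupling.* Put $s=\eta'x_k/2$. Apply (A5), with $\Lambda_{\mathbf i}$ equal to $P$ followed by inclusion in the coordinate of the cell containing $\mathbf i$. Use mollified indicators as test functions. We obtain, almost surely and for every Borel set $F$,

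$$\mathbb P(\mathbf U\in F\mid\mathfrak F(B'))\le\mathbb P(\Sigma^{1/2}\xi\in F^s)+\Theta,\qquad\mathbb E\Theta\le Ce_k,$$

where $F^s$ is the closed $s$-neighborhood of $F$. To obtain a common null set, first treat finite unions of rational balls with $s/2$ in place of $s$, and then approximate compact sets.

Strassen's theorem [22] states that such an inequality yields a coupling of the two laws in which the distance exceeds $s$ with probability at most $\Theta$. Hence the optimal transport cost for the continuous function

$$(u,\xi)\mapsto\min\{1,(\|u-\Sigma^{1/2}\xi\|/s-1)_+\}$$

is at most $\Theta$. For bounded continuous costs on Polish spaces, optimal plans can be selected measurably in their marginals [23, Corollary 5.22].

Sample $\xi$ from the selected plan, given $\mathbf U$ and $\mathfrak F(B')$. It is standard Gaussian, is independent of $\mathfrak F(B')$, and satisfies $\mathbb P(\|\mathbf U-\Sigma^{1/2}\xi\|>2s)\le Ce_k$. Finally, sample a Gaussian field on $T$ conditionally on $(PW(c))_c=\Sigma_0^{1/2}\xi$, using independent randomness. One uniform variable suffices for both samplings. □

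**Proof of Theorem 3.** Put $u_0=1$ and $u_j=\psi(2^j)$ for $j\ge1$. On $[u_{j+1},u_j)\cap(0,1)$, we have

$$2^j\le\rho\le2^{j+1}.\tag{A9}$$

To each cube $\Delta=\mathbf z+[0,2^j)^N$, with $j\ge0$ and $\mathbf z\in\mathbb Z^N$, attach a uniform variable $V_\Delta$ on $(0,4\cdot2^{jN})$ and a symmetric sign $\zeta_\Delta$. Take all these variables independent. Call $\Delta$ *active* if $u_{j+1}\le V_\Delta<u_j$. The expected number of active cubes covering a site is $1/4$.

Assign each covered site to the first active cube containing it, ordering cubes by $j$ and then lexicographically by $\mathbf z$. Put $Z_{\mathbf i}=\zeta_\Delta Q(V_\Delta)$ if $\mathbf i$ is assigned to $\Delta$, and $Z_{\mathbf i}=0$ if it is uncovered. This field is stationary and symmetric. It satisfies (C2), since $\mathbb P(|Z_{\mathbf 0}|>y)\le\frac14\operatorname{Leb}\{Q>y\}$.

Let $A,B$ be at distance $r\ge1$, with $|A|\le|B|$. A cube meeting both has side greater than $r$. Recompute the field on $A$ without these cubes. The result is independent of $\mathfrak F(B)$, and differs from the original with probability at most $|A|\psi(r)/4$. Thus $\alpha(A,B)\le|A|\psi(r)/2$.

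Changing the variables of finitely many cubes changes only finitely many $Z_{\mathbf i}$. By Kolmogorov's zero–one law, the upper limits in the theorem are a.s. constant. Let $\chi_\Delta$ be the number of sites assigned to $\Delta$. Given an active value of $V_\Delta$, its expectation is at least $3|\Delta|/4$. Hence $\chi_\Delta\ge|\Delta|/2$ with conditional probability at least $1/2$.

*(i)* Let $Z^{(J)}$ retain only the values assigned to cubes with $j\le J$. Because small cubes have priority, this field is finitely dependent. It is square-integrable, so Theorem 1 applies to it. Independence of the signs, stationarity and (A9) give its long-run variance:

$$\sigma_J^2=\sum_{j\le J}\mathbb E\big[Q(V_{\Delta_j})^2\chi_{\Delta_j}^2;\ \Delta_j\text{ active}\big]\ge\frac{9}{64}\,2^{-N}\int_{u_{J+1}}^1QR,$$

where $\Delta_j=[0,2^j)^N$. Reversing all signs with $j>J$ gives a field $\tilde Z$ with the same law as $Z$, and $Z+\tilde Z=2Z^{(J)}$. The upper limit for $Z$ along cubes is therefore at least $\sqrt2\,\sigma_J$. If (C3) fails, $\sigma_J\to\infty$.

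*(ii)* Fix $\gamma\ge1$ and a large $R_0$. Call an active cube *large* if $R=R(V_\Delta)\ge R_0$ and its corner $\mathbf z$ belongs to

$$\mathcal Z(R)=\Big\{\mathbf z:\ \min_az_a\ge R^{3/(2N)},\ \ \prod_az_a\le\frac{R^2}{\gamma^2\,\mathrm{LL}R}\Big\}.$$

Comparison with an integral gives $|\mathcal Z(R)|\ge c_\gamma R^2(\mathrm LR)^{N-1}/\mathrm{LL}R$ for some $c_\gamma>0$. By (A9), $2^{-jN}\ge Q/R$. Hence, if (C4) fails,

$$\sum_\Delta\mathbb P(\Delta\text{ is large})\ge\frac{c_\gamma}4\int_{\{R\ge R_0\}}QR\,\frac{(\mathrm LR)^{N-1}}{\mathrm{LL}R}=\infty.$$

Let $A_\Delta$ be the event that $\Delta$ is large and $|S(\Delta)|\ge2^{-N-1}R(V_\Delta)$. We have $S(\Delta)=\zeta_\Delta Q(V_\Delta)\chi_\Delta+S'$, where $\zeta_\Delta$ is independent of the other quantities. It follows that $\mathbb P(A_\Delta)\ge\frac14\mathbb P(\Delta\text{ is large})$.

Distinct cubes are large independently, so

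$$\mathbb P(A_\Delta\cap A_{\Delta'})\le16\,\mathbb P(A_\Delta)\mathbb P(A_{\Delta'}).$$

By the Kochen–Stone lemma [24], this bound and the divergence of $\sum_\Delta\mathbb P(A_\Delta)$ imply that infinitely many $A_\Delta$ occur with probability at least $1/16$.

For large $R_0$, the function $Q$ is bounded away from zero on $\{R\ge R_0\}$. A large cube therefore has $2^j\le\rho(V_\Delta)\le R^{3/(2N)}\le\min_az_a$. Only finitely many cubes can be large with $R$ in a bounded range, so $R\to\infty$ along the events that occur.

By inclusion–exclusion, each such event yields an $\mathbf n$ with $z_a-1\le n_a\le2z_a$ and $|S(I_{\mathbf n})|\ge2^{-2N-1}R$. For these indices, $\min_an_a\to\infty$ and $\sqrt{\hat{\mathbf n}\,\mathrm{LL}\hat{\mathbf n}}\le C_NR/\gamma$. The constant upper limit is thus at least $2^{-2N-1}\gamma/C_N$. Since $\gamma$ is arbitrary, it is infinite. □

## References

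1. Laksaci, A.; Bouzebda, S.; Alshahrani, F.; Litimein, O.; Mechab, B. Spatio-functional local linear asymmetric least square regression estimation: Application for spatial prediction of COVID-19 propagation. *Symmetry* **2023**, *15*, 2108.
2. Tran, L.T. Kernel density estimation on random fields. *J. Multivar. Anal.* **1990**, *34*, 37–53.
3. Hallin, M.; Lu, Z.; Tran, L.T. Local linear spatial regression. *Ann. Statist.* **2004**, *32*, 2469–2500.
4. Gut, A. Strong laws for independent identically distributed random variables indexed by a sector. *Ann. Probab.* **1983**, *11*, 569–577.
5. Wichura, M.J. Some Strassen-type laws of the iterated logarithm for multiparameter stochastic processes with independent increments. *Ann. Probab.* **1973**, *1*, 272–296.
6. Rio, E. The functional law of the iterated logarithm for stationary strongly mixing sequences. *Ann. Probab.* **1995**, *23*, 1188–1203.
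7. Doukhan, P.; Massart, P.; Rio, E. The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **1994**, *30*, 63–82.
8. Dedecker, J.; Merlevède, F. On the almost sure invariance principle for stationary sequences of Hilbert-valued random variables. In *Dependence in Probability, Analysis and Number Theory*; Kendrick Press: Heber City, UT, USA, 2010; pp. 157–175.
9. Dedecker, J. A central limit theorem for stationary random fields. *Probab. Theory Relat. Fields* **1998**, *110*, 397–426.
10. Neaderhouser, C.C. Some limit theorems for random fields. *Commun. Math. Phys.* **1978**, *61*, 293–305.
11. Deo, C.M.; Wong, H.S.-F. On Berry–Esseen approximation and a functional LIL for a class of dependent random fields. *Pacific J. Math.* **1980**, *91*, 269–275.
12. Berkes, I.; Morrow, G.J. Strong invariance principles for mixing random fields. *Z. Wahrsch. Verw. Gebiete* **1981**, *57*, 15–37.
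13. Bulinski, A.; Shashkin, A. Strong invariance principle for dependent random fields. *IMS Lecture Notes Monogr. Ser.* **2006**, *48*, 128–143.
14. Giraudo, D. Bound on the maximal function associated to the law of the iterated logarithms for Bernoulli random fields. *arXiv* **2019**, arXiv:1909.10943.
15. Bonnerjee, S.; Karmakar, S. Strong approximations for dependent random fields. *arXiv* **2026**, arXiv:2610.38202.
16. Merlevède, F.; Rio, E. Strong approximation of partial sums under dependence conditions with application to dynamical systems. *Stoch. Process. Appl.* **2012**, *122*, 386–417.
17. Dedecker, J.; Merlevède, F.; Rio, E. Deviation inequalities for dependent sequences with applications to strong approximations. *arXiv* **2023**, arXiv:2307.02255.
18. Heyde, C.C. Some properties of metrics in a study on convergence to normality. *Z. Wahrsch. Verw. Gebiete* **1969**, *11*, 181–192.
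19. Berkes, I.; Philipp, W. Approximation theorems for independent and weakly dependent random vectors. *Ann. Probab.* **1979**, *7*, 29–54.
20. Bickel, P.J.; Wichura, M.J. Convergence criteria for multiparameter stochastic processes and some applications. *Ann. Math. Statist.* **1971**, *42*, 1656–1670.
21. Merlevède, F.; Peligrad, M.; Utev, S. Sharp conditions for the CLT of linear processes in a Hilbert space. *J. Theoret. Probab.* **1997**, *10*, 681–693.
22. Strassen, V. The existence of probability measures with given marginals. *Ann. Math. Statist.* **1965**, *36*, 423–439.
23. Villani, C. *Optimal Transport: Old and New*; Springer: Berlin, Germany, 2009.
24. Kochen, S.; Stone, C. A note on the Borel–Cantelli lemma. *Illinois J. Math.* **1964**, *8*, 248–251.
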